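# Sublinear Maximum Inner Product Search with Small Backward Error in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum inner product search (MIPS) with *backward error* $\epsilon$. On a query $q$, the index must output a vector $q'$ with $\|q'-q\|\le\epsilon\|q\|$ together with the *exact* top-$k$ answer for $q'$. For any $n$ points in $\mathbb R^d$ with aspect ratio $\Delta$, we give a randomized index that is built in $\tilde O(dn)$ time and space. It answers each fixed query, with high probability, in expected time $\tilde O(d\,n^{1-c\epsilon^2/k^3}\log 2\Delta)$, where $c>0$ is a small absolute constant. No gap condition or distributional assumption is needed, and the exponent does not depend on $d$. The same index solves Euclidean nearest neighbor search, with $\|q'-q\|$ at most $\epsilon$ times the distance to the $k$th neighbor.

The result follows from a black-box reduction to approximate near neighbor search. Its core is a geometric theorem: every query has a nearby query, computable from a small sample, at which few points compete with the winners. We also treat any cover of $\mathbb R^d$ by $n$ convex sets. One probe into a table of $n^{(1+o(1))/\epsilon^2}$ entries finds, with probability $1-o(1)$, a set within distance $\epsilon$ of a given query in the unit ball.

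## 1 Introduction

Given a set $X\subset\mathbb R^d$ of $n$ points and a query $q$, top-$k$ MIPS asks for the $k$ points $x\in X$ with the largest values of $q^\top x$. It is the retrieval step of recommender systems and of large output layers in neural networks. Under the Strong Exponential Time Hypothesis (SETH), no index built in polynomial time solves it exactly in truly sublinear time in high dimension [22]. A fast solver must therefore give something up.

Hashing methods give up accuracy in the *value*. Their error scales with the norms of the data [20, 25], so it can exceed all the differences that decide the ranking. Pham's CEOs method [21] aims at the exact answer, but its analysis assumes a gap between the winner and every other point and uses a very large index. Pham asks what can be guaranteed when the index must be built in $\tilde O(dn)$ time and space. We consider the following form of that question.

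*With an index built in $\tilde O(dn)$ time, can every query be answered exactly in sublinear time, if we may first move the query slightly?*

We show that it can, in every dimension, as long as $\log\Delta$ is subpolynomial in $n$. Here the aspect ratio $\Delta$ is the largest pairwise distance in $X$ divided by the smallest. We first recall the idea that leads to this question.

### 1.1 Concomitants and surrogate queries

CEOs draws Gaussian vectors and selects the few whose inner products with $q$ are extreme. It ranks the data by their projections on these vectors, which are the *concomitants* of the extreme order statistics. The first point in this ranking is an exact maximizer for a surrogate query, the signed sum of the selected vectors.

In high dimension the surrogate is almost orthogonal to $q$. However, the queries won by a given point form a convex set, and a convex set that the surrogate is likely to hit must pass close to $q$. So a large enough CEOs table returns the exact answer to *some* nearby query, with no gap assumption (Section 4.5). Our main task is to obtain this guarantee without the table.

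### 1.2 Forward and backward error

We borrow the term from numerical analysis [24]. Let $0<\epsilon\le1$.

**Definition 1.** A solver has *backward error* $\epsilon$ if it outputs a vector $q'$ and an exact top-$k$ answer for $q'$, with ties broken arbitrarily, where

- $\|q'-q\|\le\epsilon\|q\|$ for MIPS;
- $\|q'-q\|\le\epsilon\,r_k(q)$ for nearest neighbor search (NNS), where $r_k(q)$ is the distance from $q$ to its $k$th nearest point in $X$.

For top-1 MIPS, the answer $x$ satisfies
$$q^\top y-q^\top x\le\epsilon\|q\|\,\|y-x\|\qquad\text{for every }y\in X. \tag{1}$$
This bound is invariant under translation of the data and holds at all distance scales at once. If the answer is the same throughout the permitted ball of queries, it is exact for $q$ itself.

For top-1 NNS, the triangle inequality shows that $x$ is a $(1+2\epsilon)$-approximate nearest neighbor. The converse fails. For $X=\{1,1+\epsilon\}$ and $q=0$, an approximate solver may return $1+\epsilon$, whose Voronoi cell is at distance more than $1$ from $q$.

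### 1.3 Our contribution

All guarantees hold for each fixed query, over the randomness of the index and the query algorithm.

1. We build an index in $\tilde O(dn)$ time and space that solves top-$k$ MIPS and NNS with backward error $\epsilon$ in expected time $\tilde O(dn^{1-c\epsilon^2/k^3}\log2\Delta)$ (Theorem 3). For fixed $k$, the saving $\epsilon^2$ in the exponent has the same order as the best near-linear-space bounds for ordinary approximate search [3, 19].
2. We reduce backward error to ordinary approximate search as a black box (Theorem 2). For fixed $k$, the reduction loses constant factors in $\epsilon$ and in the saved exponent, and a factor $\log 2\Delta$ in time. It also yields a time–space trade-off (Corollary 1).
3. We prove that every query can be moved slightly so that few points have nearly winning scores (Theorem 1). The move is to an estimated barycenter of a Gaussian measure restricted to a convex cell.
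4. We give a one-probe table for approximate point location in any cover of $\mathbb R^d$ by convex sets, for queries in the unit ball (Theorem 4). Its space exponent is optimal within a factor of two for $\epsilon<1/\sqrt2$.

The constant $c$ from our proof is very small, and we make no claim about practical performance.

## 2 Preliminaries

Logarithms are natural unless marked, and $\tilde O$ hides powers of $\log n$. The points of $X$ are distinct. We work on a real RAM that can draw Gaussian samples and compute square roots and $\lfloor\log_2\cdot\rfloor$. We write $\gamma$ for the standard Gaussian measure and $\mathrm{KL}$ for relative entropy.

### 2.1 Gaussian and log-concave distributions

**Lemma 1 (concomitants).** Let $v,w$ be unit vectors and $\alpha=v^\top w$. Let $g$ maximize $g^\top w$ either among $D$ independent standard Gaussian vectors, or among $\pm g_1$ for one such vector. Put $M=g^\top w$. Then $\mathbf E[g^\top v]=\alpha\,\mathbf E M$. The average of $t$ independent copies of $g^\top v$ deviates from this mean by $x$ or more, in a given direction, with probability at most $e^{-tx^2/2}$.

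*Proof.* The component of $g$ orthogonal to $w$ is standard Gaussian and independent of $M$. So $g^\top v$ has the law of $\alpha M+\sqrt{1-\alpha^2}B$ with $B\sim N(0,1)$. This is a $1$-Lipschitz function of independent standard normals, and the average is $t^{-1/2}$-Lipschitz. Apply Gaussian concentration. ∎

**Lemma 2 ([18, Section 5]).** If $\gamma$ is conditioned on a convex set of positive measure, every nonconstant affine function has a log-concave density. If a real variable $\xi$ has a log-concave density, then its distribution function is log-concave, $\Pr[\xi\le\mathbf E\xi]\ge1/e$, and its density is at most $(\operatorname{Var}\xi)^{-1/2}$.

**Lemma 3 (Fathi [10, Theorem 1.1]).** If $\nu_1,\nu_2$ are probability measures on $\mathbb R^d$ and $\nu_1$ has mean zero, then
$$W_2(\nu_1,\nu_2)^2\le2\,\mathrm{KL}(\nu_1\|\gamma)+2\,\mathrm{KL}(\nu_2\|\gamma).$$
Here $W_2^2$ is the least expected squared distance over all couplings.

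### 2.2 Approximate near neighbor search

We use two known data structures for $N$ points in $\mathbb R^d$. Each succeeds on a fixed query with probability at least $2/3$.

**Lemma 4 ([13]).** For an absolute constant $C\ge1$, there is a structure built in time $O(dN^C)$ that finds a $2$-approximate nearest neighbor in time $O(d\log^C N)$.

**Lemma 5 ([3]).** Fix $a>1$ and $\omega_q,\omega_u\ge0$ with $a^2\sqrt{\omega_q}+(a^2-1)\sqrt{\omega_u}\ge\sqrt{2a^2-1}$. For any $r>0$, there is a structure with space $dN^{1+\omega_u+o(1)}$ and query time $dN^{\omega_q+o(1)}$ that returns a point within distance $ar$ whenever one lies within distance $r$.

Our reduction needs only the following special case.

**Definition 2 ($\delta$-threshold problem).** Preprocess a set of unit vectors $w$. Given a unit vector $v$, answer YES if some $v^\top w\ge0$, and NO if all $v^\top w<-\delta$. In other cases either answer is allowed. A solver may err with probability $1/3$ on each query.

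This is the decision version of near neighbor search with $r=\sqrt2$ and $a^2=1+\delta$.

## 3 Theory of Winner Cells

An approximate index can estimate the score of a point up to a small multiple of its distance to a nearby landmark. Exact search is then fast unless many points lie within that error of the best score. This section shows how to move the query so that few do.

Adding Gaussian noise of length $\eta$ would separate two scores by only about $\eta/\sqrt d$ times the distance between the points. We use much longer noise, record which points win in a small sample, and average the noise over all outcomes with the same winners. Averaging shortens the noise, and we show that it preserves the separation.

### 3.1 Many separated points force a large maximum

The first lemma extends Sudakov's minoration to measures of bounded relative entropy.

**Lemma 6.** Let $Z\sim\nu$ have mean $\beta$, and let $\mathrm{KL}(\nu\|\gamma)\le L$. Then $\|\beta\|^2\le2L$. Moreover, if $w_1,\dots,w_N$ have pairwise distances at least $a>0$ and $\log N\ge2L+4$, then
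$$\mathbf E\max_i\,(Z-\beta)^\top w_i\ \ge\ \frac a8\sqrt{\log N}.$$

*Proof.* The law of $\bar Z=Z-\beta$ has relative entropy $\mathrm{KL}(\nu\|\gamma)-\|\beta\|^2/2$ with respect to $\gamma$. This quantity is nonnegative, which gives the first claim, and it is at most $L$.

Let $J$ be uniform in $\{1,\dots,N\}$ and let $Z'\sim\gamma$ be independent of $J$. Put $t=4\sqrt{\log N}/a$ and $W=tw_J+Z'$. Decoding $J$ from $W$ by the nearest center fails with probability at most $Ne^{-t^2a^2/8}=1/N$. By Fano's inequality, the mutual information $I=I(J;W)$ is at least $\log N-2$. Also,
$$\mathrm{KL}(\mathrm{law}(W)\|\gamma)=\tfrac12t^2\,\mathbf E\|w_J\|^2-I.$$
By Lemma 3 there is a coupling with
$$\mathbf E\|\bar Z-W\|^2\le2L+t^2\,\mathbf E\|w_J\|^2-2I.$$
Extend it by drawing $(J,Z')$ from its conditional law given $W$. Since $\mathbf E[Z'^\top w_J]=0$,
$$\mathbf E\|\bar Z-W\|^2=\mathbf E\|\bar Z-Z'\|^2-2t\,\mathbf E[\bar Z^\top w_J]+t^2\,\mathbf E\|w_J\|^2.$$
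Comparing the two displays gives $t\,\mathbf E[\bar Z^\top w_J]\ge I-L\ge\frac12\log N$. Finally, $\bar Z^\top w_J\le\max_i\bar Z^\top w_i$. ∎

### 3.2 A point that rarely wins has a light tail

**Lemma 7.** Let $\xi$ have a log-concave density and mean $\mu$. Suppose $\Pr[\xi<0]\le e^{-\lambda}$ with $\lambda\ge3$. Then $\mu>0$, $\operatorname{Var}\xi\le10\mu^2$, and
$$\Pr[\mu-\xi\ge t\mu]\le e^{-(\lambda-1)t}\qquad\text{for all }t\ge1.$$

*Proof.* By Lemma 2, $\Pr[0\le\xi\le\mu]\ge e^{-1}-e^{-3}>0.318$. So $\mu>0$, and the density bound gives $0.318\le\mu/\sqrt{\operatorname{Var}\xi}$. This proves the variance bound.

The function $\psi(t)=\log\Pr[\xi\le\mu-t\mu]$ is concave, with $\psi(0)\ge-1$ and $\psi(1)\le-\lambda$. For $t\ge1$, concavity gives $\psi(t)\le t\psi(1)-(t-1)\psi(0)\le-(\lambda-1)t$. ∎

### 3.3 A nearby query with few contenders

Give each $y\in X$ an affine score $f_y(u)=u^\top y+b_y$. MIPS has $b_y=0$, and NNS has $b_y=-\|y\|^2/2$. Suppose the points of a subset $X'\subseteq X$ carry radii $\rho(y)>0$ that take at most $h$ distinct values, and that
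$$\text{the open ball of radius }\rho(y)/4\text{ around }y\text{ contains at most }\Lambda\text{ points of }X. \tag{2}$$
Let $m$ be an integer with $\ell:=\log m\ge24$ and $km\le n$. The following algorithm does not use the radii.

> **Algorithm 1: Perturb$(q,\eta)$**
>
> 1. Draw disjoint, uniformly random $m$-subsets $H_1,\dots,H_k$ of $X$. Put $\sigma=\eta/(3\sqrt{k\ell})$.
> 2. For $z\in\mathbb R^d$, let $\mathrm{win}(z)$ be the $k$-tuple whose $j$th entry has the highest score in $H_j$ at $q+\sigma z$.
> 3. Draw $Z_0\sim\gamma$ and set $(x_1,\dots,x_k)=\mathrm{win}(Z_0)$. Let $K=\{z:\mathrm{win}(z)=(x_1,\dots,x_k)\}$ be the *winner cell*.
> 4. Draw fresh samples from $\gamma$ until $m^2$ of them lie in $K$. Let $u$ be the orthogonal projection of their average onto $V=\operatorname{span}(H_1\cup\dots\cup H_k)$.
> 5. Set $q'=q+\sigma u$ if $\sigma\|u\|\le\eta$, and $q'=q$ otherwise. Return $q'$ and $\theta=\min_jf_{x_j}(q')$.

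Always $\|q'-q\|\le\eta$, and at least $k$ points score $\theta$ or more at $q'$. Define the set of *contenders*
$$\mathcal C=\Big\{y\in X':\ f_y(q')\ge\theta-\frac{\eta\,\rho(y)}{1000k}\Big\}.$$

**Theorem 1.** For every $q$ and $\eta>0$, Algorithm 1 runs in expected time $O(dk^2m^{k+3})$, and under (2),
$$\mathbf E|\mathcal C|\le k\Big(\frac{4n}{\sqrt m}+h\Lambda m^{5k}\Big).$$

*Proof.* Ties have probability zero. Up to a null set, $K$ is a convex polyhedron that is invariant under translations by $V^\perp$. Let $\nu$ be $\gamma$ conditioned on $K$, and let $\beta$ be its mean. Under $\nu$, the components in $V$ and $V^\perp$ are independent, and the latter is standard Gaussian. Hence $\beta\in V$, and $u$ has conditional mean $\beta$. Given the sets $H_j$ and the cell $K$, the vector $Z_0$ has law $\nu$.

**Running time.** There are at most $m^k$ cells. A cell of measure $p$ is chosen with probability $p$ and then needs $m^2/p$ trials in expectation. So there are at most $m^{k+2}$ trials in expectation, each costing $O(dkm)$. The projection costs $O(dk^2m^2)$.

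**The move is short.** With probability at least $1-1/m$ we have $\gamma(K)\ge m^{-k-1}$. In that case
$$\mathrm{KL}(\nu\|\gamma)=\log(1/\gamma(K))\le L:=2k\ell, \tag{3}$$
and $\|\beta\|\le2\sqrt{k\ell}$ by Lemma 6.

Averaging $\nu$ over the choice of $K$ gives $\gamma$. Therefore $\mathbf E\|u-\beta\|^2\le\dim V/m^2\le k/m$, and $\|u-\beta\|\le\sqrt{k\ell}$ with probability at least $1-1/m$. When both events hold, $\sigma\|u\|\le\eta$ and $q'=q+\sigma u$. The remaining outcomes contribute at most $2n/m$ to $\mathbf E|\mathcal C|$.

**Two small exceptional sets.** Fix $j$. For $y\ne x_j$ define
$$\xi_y(z)=f_{x_j}(q+\sigma z)-f_y(q+\sigma z),\qquad\mu_y=\xi_y(\beta).$$
Call $y$ *weak* if $\nu(\xi_y<0)\le m^{-1/2}$.

The expectation of $\sum_y\nu(\xi_y<0)$ is the expected number of points that beat all of $H_j$ at $q+\sigma Z_0$. Since $H_j$ is a uniform $m$-subset independent of $Z_0$, this is at most $n/(m+1)$. So the expected number of points that are not weak is at most $n/\sqrt m$.

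For a weak point, Lemma 7 applies to $\xi_y(Z)$, $Z\sim\nu$, with $\lambda=\ell/2$. Projecting $Z$ onto $V$ removes an independent summand of mean zero. So, given the sets and the cell, $\xi_y(u)$ has mean $\mu_y$ and variance at most $10\mu_y^2/m^2$. By Chebyshev's inequality, the expected number of weak points with $\xi_y(u)<\mu_y/2$ is at most $40n/m^2$.

Now suppose $q'=q+\sigma u$ and $j$ attains the minimum defining $\theta$. Every contender $y\ne x_j$ has $\xi_y(u)\le\eta\rho(y)/(1000k)$. Outside the two exceptional sets, it therefore belongs to one of the sets
$$Y_{j,\rho}=\{y\in X'\text{ weak}:\ \rho(y)=\rho,\ \mu_y\le A\},\qquad A=\frac{\eta\rho}{500k}.$$

**The remaining contenders are clustered.** Assume (3). We claim that $Y_{j,\rho}$ does not contain $N=m^{5k}$ points at pairwise distances at least $\rho/4$. Suppose it does. For $Z\sim\nu$, consider the maximum over these points
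$$M=\max_y\big(\mu_y-\xi_y(Z)\big)=\sigma\max_y\,(Z-\beta)^\top(y-x_j).$$
Since $\log N=5k\ell\ge2L+4$, Lemma 6 gives
$$\mathbf EM\ge\sigma\cdot\frac{\rho}{32}\sqrt{5k\ell}=\frac{\sqrt5}{96}\eta\rho>0.023\,\eta\rho.$$

On the other hand, $0<\mu_y\le A$ for each of the points. Lemma 7 and a union bound give $\Pr[M\ge tA]\le Ne^{-(\lambda-1)t}$ for $t\ge1$. Integrating this bound from $t=\log N/(\lambda-1)\ge1$ and using $\ell\ge24$, we get
$$\mathbf EM\le A\,\frac{\log N+1}{\lambda-1}\le kA\,\frac{5\ell+1}{\ell/2-1}\le11kA=0.022\,\eta\rho.$$
This contradiction proves the claim.

A maximal $\rho/4$-separated subset of $Y_{j,\rho}$ thus has fewer than $N$ points. The open balls of radius $\rho/4$ around them cover $Y_{j,\rho}$, so $|Y_{j,\rho}|\le N\Lambda$ by (2). Summing over $j$ and $\rho$, and counting the points $x_j$ themselves,
$$\mathbf E|\mathcal C|\le\frac{2n}m+k\Big(1+\frac n{\sqrt m}+\frac{40n}{m^2}+h\Lambda m^{5k}\Big).$$
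This is at most the stated bound. ∎

## 4 Efficient Algorithms for top-$k$ MIPS

Let $C$ be the constant of Lemma 4, and put
$$c_0=\frac1{26C},\qquad G=\lfloor n^{c_0/k}\rfloor,\qquad\delta=\frac{\epsilon}{10^5k},\qquad h=\lceil\log_2\Delta\rceil+2.$$
Assume a solver for the $\delta$-threshold problem on $G$ vectors in $\mathbb R^{d+3}$, with construction time $\mathsf P$, space $\mathsf S$ and query time $\mathsf T$.

If $G<404$, a linear scan meets all the bounds below. Otherwise put $m=G^4$ and $m_0=m^{6k}$. Then $\log m\ge24$, $k\le\log n$, $m_0^C\le n$ and $m_0G^2\le n$.

### 4.1 MIPS using threshold tests

> **Algorithm 2**
>
> *Indexing*
>
> 1. Draw a uniform $m_0$-subset $S\subset X$ of *landmarks*. Let $X'=X\setminus S$.
> 2. For each $y\in X'$, find a $2$-approximate nearest landmark $s(y)$, using the best of $O(\log n)$ copies of Lemma 4. Let $\rho(y)$ be $\|y-s(y)\|$ rounded up to a power of two.
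> 3. Split each class of points with the same pair $(s,\rho)$ into *groups* of exactly $G$ points. Put the remainders and the landmarks into a list $\mathcal L$.
> 4. For each group, build $O(\log n)$ independent threshold solvers on the vectors $w(y)$ defined in (4).
>
> *Querying* (for $q\ne0$; the case $q=0$ is trivial)
>
> 1. Compute $(q',\theta)=\text{Perturb}(q,\epsilon\|q\|)$.
> 2. Test each group with the function $\phi(y)=f_y(q')-\theta$, as described below.
> 3. Scan $\mathcal L$ and all groups that answer YES. Return $q'$ and the $k$ scanned points with the highest scores at $q'$.

**Group tests.** For $y$ in a group with parameters $(s,\rho)$, put $p=(y-s)/\rho$, so that $\|p\|\le1$. Define the unit vector
$$w(y)=\tfrac1{\sqrt3}\Big(p,\ \|p\|^2,\ 1,\ \sqrt{2-\|p\|^2-\|p\|^4}\Big). \tag{4}$$
Consider a function $\phi(y)=a^\top(y-s)+a_0\|y-s\|^2+t$, and let $R=\rho\|a\|+|a_0|\rho^2$.

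If $t\ge R$, then $\phi\ge0$ on the group and we answer YES. If $t<-R$, then $\phi<0$ on the group and we answer NO. Otherwise put $v=(\rho a,\ a_0\rho^2,\ t,\ 0)$. We have $0<\|v\|\le\sqrt2R$ and $v^\top w(y)=\phi(y)/\sqrt3$. We query the solvers with $v/\|v\|$ and take the majority. With probability at least $1-n^{-3}$,
$$\max\phi\ge0\ \Rightarrow\ \text{YES},\qquad\qquad\text{YES}\ \Rightarrow\ \max\phi\ge-3\delta R. \tag{5}$$
The functions we test are independent of the solvers' randomness, so a union bound applies to all tests of a query.

**Sparsity.** With probability at least $1-n^{-2}$, every $s(y)$ is a $2$-approximate nearest landmark. Then $\rho(y)<4\operatorname{dist}(y,S)$.

Let $\Lambda=\lceil3(n/m_0)\log n\rceil$. The $\Lambda$ points nearest to a given $y$ miss $S$ with probability at most $n^{-3}$. So (2) holds for all $y\in X'$ with probability at least $1-2n^{-2}$. The radii take at most $h$ values.

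Altogether, some test or one of these events fails with probability at most $3n^{-2}$. Such failures add a negligible amount to the expected time.

**Error analysis.** By (5), every point with $f_y(q')\ge\theta$ is scanned. There are at least $k$ such points, so the output is an exact top-$k$ answer for $q'$.

**Complexity.** Indexing takes time $\tilde O(dn+n\mathsf P/G)$ and space $\tilde O(dn+n\mathsf S/G)$.

At query time, Algorithm 1 costs $\tilde O(dm_0)\le\tilde O(dn/G)$ in expectation. The tests cost $\tilde O((\mathsf T+d)n/G)$. The list $\mathcal L$ has $O(m_0hG)=O(hn/G)$ points.

It remains to count the groups that answer YES. For MIPS we have $a=q'$ and $a_0=0$. With $\eta=\epsilon\|q\|$,
$$3\delta R\le6\delta\rho\|q\|\le\frac{\eta\rho}{1000k}.$$
By (5), each such group contains a contender. Theorem 1 and our choice of parameters give
$$\mathbf E|\mathcal C|=O\Big(\frac{kn}{G^2}+\frac{khn\log n}{m^k}\Big)=\tilde O\Big(\frac{hn}{G^2}\Big). \tag{6}$$
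The groups are disjoint, so scanning them takes expected time $\tilde O(dhn/G)$.

### 4.2 Nearest neighbors using the same index

Now $f_y(u)=\frac12(\|u\|^2-\|u-y\|^2)$. A test of $f_y(u)$ against a threshold has $a=u-s$ and $a_0=-1/2$.

Let $r$ be the distance from $q$ to its $k$th nearest landmark, found by scanning $S$. If $r=0$, then $k=1$ and we return $q$ itself. Otherwise call a group *relevant* if $\rho\le12r$ and $\|q-s\|\le8r$. We test only relevant groups.

A point $y\in X'$ within $2r$ of $q$ has $\operatorname{dist}(y,S)\le3r$, and hence $\|y-s(y)\|\le6r$. So it lies in $\mathcal L$ or in a relevant group. For a relevant group and $\|u-q\|\le r/2$, we have
$$3\delta R\le3\delta\rho\,(8.5r+6r)\le45\,\delta\rho r. \tag{7}$$

**First phase.** Test with $\phi(y)=\frac12(r^2/4-\|q-y\|^2)$, and scan $\mathcal L$ and the groups that answer YES. This finds every point within $r/2$ of $q$. If there are at least $k$, return $q'=q$ and the nearest $k$.

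By (7), a group that answers YES contains a point with $\|q-y\|^2\le r^2/4+1080\,\delta r^2<r^2$. The expected number of points strictly closer than the $k$th nearest landmark is at most $k(n+1)/(m_0+1)$. So the scan costs $\tilde O(dhn/G)$ in expectation.

**Second phase.** Otherwise $r_k(q)>r/2$. Compute $(q',\theta)=\text{Perturb}(q,\eta)$ with $\eta=\epsilon r/2\le\epsilon r_k(q)$. Then run the last two querying steps of Algorithm 2 on the relevant groups.

There are $k$ landmarks within $3r/2$ of $q'$. So the $k$ nearest neighbors of $q'$ lie within $2r$ of $q$. They also score at least $\theta$, and hence they are scanned. The slack in (7) equals $0.9\,\eta\rho/(1000k)$, so every group that answers YES contains a contender, and (6) bounds the cost.

We have proved the following reduction.

**Theorem 2.** Let $c_0,G,\delta$ be as above. Suppose the $\delta$-threshold problem for $G$ vectors in $\mathbb R^{d+3}$ has a solver with construction time $\mathsf P$, space $\mathsf S$ and query time $\mathsf T$. Then one index solves both top-$k$ MIPS and top-$k$ NNS with backward error $\epsilon$. It is built in time $\tilde O(dn+n\mathsf P/G)$ and uses space $\tilde O(dn+n\mathsf S/G)$. On each fixed query it succeeds with probability at least $1-1/n$, in expected time
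$$\tilde O\Big(\frac nG\,(\mathsf T+d\log2\Delta)\Big).$$

### 4.3 A near-linear index using concomitants

We now supply a threshold solver whose construction does not depend on $\delta$.

**Indexing.** Draw $t=\lfloor\frac12\log_2G\rfloor$ Gaussian vectors $g_1,\dots,g_t$. Bucket each vector $w$ by its signs $\operatorname{sgn}(g_i^\top w)$. This takes $\tilde O(dG)$ time and space.

**Querying.** The estimate
$$E(w)=\frac1t\sum_{i=1}^t\operatorname{sgn}(g_i^\top w)\,g_i^\top v$$
is constant on each bucket. Compute it for all buckets, and select those with $E\ge-\delta/3$. Put $p_0=e^{-t\delta^2/18}$. If the selected buckets hold more than $3p_0G$ vectors, answer YES. Otherwise scan them, and answer YES exactly when some $v^\top w\ge0$. If $p_0>1/3$, scan the whole group instead.

**Error analysis.** By Lemma 1, $E(w)$ has mean $\sqrt{2/\pi}\;v^\top w$. A vector with $v^\top w\ge0$ is therefore missed with probability at most $p_0\le1/3$. Since $\sqrt{2/\pi}>2/3$, a vector with $v^\top w<-\delta$ is selected with probability at most $p_0$. By Markov's inequality, a NO instance is answered wrongly with probability at most $1/3$.

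**Complexity.** There are at most $\sqrt G$ buckets, and $p_0=O(G^{-\delta^2/25})$. So $\mathsf T=\tilde O(dG^{1-\delta^2/25})$.

Substituting this solver into Theorem 2 gives our main result.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For any $n$ distinct points in $\mathbb R^d$ with aspect ratio $\Delta$, and any $1\le k\le n$, a randomized index can be built in $\tilde O(dn)$ time and space. For each fixed query $q$ and each $\epsilon\in(0,1]$, it solves top-$k$ MIPS or top-$k$ NNS with backward error $\epsilon$, with probability at least $1-1/n$, in expected time
$$\tilde O\big(d\,n^{1-c\epsilon^2/k^3}\log2\Delta\big).$$

### 4.4 Trading space for time

Fix $k$, $\epsilon$ and $0<\tau\le c_0/k$, and put $x=k\tau/c_0$. Use Lemma 5 with $a^2=1+\delta$, $\omega_q=1-x$ and $\omega_u=4x^2/\delta^2$. Its condition holds because
$$(1+\delta)\sqrt{1-x}+2x\ \ge\ 1+\delta\ \ge\ \sqrt{1+2\delta}.$$
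Theorem 2 now gives the following.

**Corollary 1.** For fixed $k$, $\epsilon$ and $0<\tau\le c_0/k$, top-$k$ MIPS and NNS with backward error $\epsilon$ can be solved with space $dn^{1+O(k^3\tau^2/\epsilon^2)+o(1)}$ and expected query time $dn^{1-\tau+o(1)}\log2\Delta$. Each fixed query succeeds with probability at least $1-1/n$.

In particular, for fixed $k$, subquadratic space saves $\Omega(\epsilon)$ in the exponent.

### 4.5 One probe using extreme order statistics

At the other end of the trade-off, a CEOs-style table works for arbitrary convex cells. Let $K_1,\dots,K_n$ be convex sets that cover $\mathbb R^d$. Put $D=\lceil\log n\rceil$. Let $\mu=(1+o(1))\sqrt{2\log D}$ be the expected maximum of $D$ independent standard normals, and put
$$t=\Big\lceil\frac{2\log(n\log n)}{\epsilon^2\mu^2}\Big\rceil.$$

**Indexing.** Draw independent standard Gaussian vectors $g_{j,i}\in\mathbb R^{d+1}$ for $j\le t$ and $i\le D$. For each tuple $(i_1,\dots,i_t)$, let $z$ consist of the first $d$ coordinates of $\frac1{t\mu}\sum_jg_{j,i_j}$. Store the label of a set that contains $z$.

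**Querying.** Given $\|q\|\le1$, form the unit vector $\tilde q=(q,\sqrt{1-\|q\|^2})$. Let $i_j$ maximize $g_{j,i}^\top\tilde q$ over $i$, and read the entry $(i_1,\dots,i_t)$.

**Error analysis.** Suppose $\operatorname{dist}(q,K_i)>\epsilon$. By convexity, there is a unit vector $v$ with $v^\top(y-q)>\epsilon$ for all $y\in K_i$. By Lemma 1, the point $z$ selected by the query satisfies
$$\Pr[z\in K_i]\le\Pr[v^\top(z-q)\ge\epsilon]\le e^{-t\mu^2\epsilon^2/2}\le\frac1{n\log n}.$$
A union bound covers all such sets. The table has $D^t$ entries, and the address takes $O(dDt)$ time to compute. We obtain:

**Theorem 4.** For any cover of $\mathbb R^d$ by $n$ convex sets, there is a randomized table with $n^{(1+o(1))/\epsilon^2}$ entries, each built by locating one point in the cover. For each fixed $q$ with $\|q\|\le1$, one probe returns a set within distance $\epsilon$ of $q$, with probability at least $1-1/\log n$. The query takes time $O(d\epsilon^{-2}\log^2n)$.

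For top-1 MIPS, let each set consist of the queries won by one point, and normalize $q$. The table then returns the exact answer to some query within $\epsilon\|q\|$ of $q$. It does not output that query, and its bounds do not depend on $\Delta$.

### 4.6 Optimality

By (1), a top-1 solver with backward error $\delta/2$ solves the $\delta$-threshold problem. Theorem 2 is a converse, up to the losses it states.

Backward error $\epsilon$ also yields a $(1+2\epsilon)$-approximate nearest neighbor, so Rubinstein's lower bound [22] applies. Under randomized SETH and polynomial construction time, the query exponent must tend to $1$ as $\epsilon\to0$. This holds already on the Boolean cube, where $\Delta\le\sqrt d$.

For Theorem 4, take $n$ random points of $\{\pm1/\sqrt d\}^d$ with $d=\omega(\log n)$, and a query obtained as an $\alpha$-correlated copy of one point $x$. With high probability, every other point $y$ has $q^\top(x-y)=\alpha\pm o(1)$ and $\|x-y\|=\sqrt2\pm o(1)$. If $\alpha>\sqrt2\epsilon$, then (1) forces the answer $x$. Recovering $x$ with one probe requires $n^{1/\alpha^2-o(1)}$ cells of $n^{o(1)}$ bits [4, Theorem 1.2]. So for fixed $\epsilon<1/\sqrt2$, the exponent $1/\epsilon^2$ cannot be reduced below $1/(2\epsilon^2)$.

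### 4.7 An application to power diagrams

Theorem 3 extends to arbitrary affine scores $u^\top y+b_y$ and queries with $\|q\|\le1$. Index the points $(y,b_y)$, with $\Delta$ now denoting their aspect ratio. Query $(q,1)$ with backward error $\epsilon/4$, and let $(u,t)$ be the perturbed query. Then $t\ge1-\sqrt2/4>0$, and the answer is exact for $q'=u/t$. Moreover,
$$\|q'-q\|\le\frac{\|u-q\|+|1-t|}{t}\le\frac{\epsilon}{2t}\le\epsilon.$$
This gives approximate point location in any power diagram with the bounds of Theorem 3.

## 5 Related Work

The closest work is Pham's [21], which supplies both the question and the table behind Theorem 4. Its recall analysis needs a gap for every competing point, and its linear-space variants have no worst-case recall guarantee. Hashing methods for MIPS [20, 25] and for Euclidean search [3, 13] control forward error. Function inversion improves their space requirements [9, 19], and any such solver can be used in Theorem 2. We know of no earlier sublinear-time backward error guarantee for arbitrary data and queries with near-linear space and unrestricted dimension.

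Approximate Voronoi diagrams and approximate minimization diagrams [12, 14] also approximate values, and their size is exponential in $d$. Distance-sensitive point location [5] measures difficulty by the distance to a cell boundary, in two and three dimensions. Abdullah et al. [1] recover exact neighbors in a noise model with low-dimensional structure. The Brøndsted–Rockafellar theorem [6] turns an approximate maximizer into an exact maximizer of a nearby functional. It moves the point within the convex hull and does not provide a search algorithm.

Several of our ingredients have earlier sources. Separating an optimum by random perturbation underlies smoothed analysis [23]. Bounding the number of points that beat a random sample goes back to Clarkson [8]. Landmarks with coded residuals are standard in vector search [15]. Sign codes come from Charikar [7], and Gao and Long [11] use them with error bounds to prune candidates. The table size in Theorem 4 has the same order as the known lower bound for constant-probe approximate search [2].

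Lemma 6 is a short consequence of Fathi's inequality [10], which is a dual form of the functional Santaló inequality. Latała [16] studies minoration for log-concave vectors, and Liu [17] connects minoration with information and optimal transport. The new step here is to combine minoration with the rank bound inside a winner cell, which gives Theorem 1.

## 6 Conclusions

For fixed $k$ and subpolynomial $\log\Delta$, an exact answer to a nearby query is about as easy to find as an approximate answer to the original query. This holds in every dimension, with an index built in near-linear time.

We have not determined the best constant in the exponent or the right dependence on $k$, and we do not know whether the factor $\log\Delta$ is necessary. It also remains open here whether arbitrary convex subdivisions admit a near-linear-space counterpart of Theorem 4.
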